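\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\so}{\mathfrak{so}}

\title{Distinct simplices and rich isometries in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many pairwise non-congruent $k$-tuples must a set of $n$ points in $\R^d$ contain? For every $d$ and every $k\geq d+1$ we prove the lower bound $\Omega(n^{k-1-\varepsilon})$, in which the exponent $k-1$ is optimal. The same bound holds for the number of edge-length vectors of any $k$-vertex graph that is rigid in $\R^d$, provided that no hypersurface of bounded degree contains more than half of the points. When $k$ is large in terms of $d$, we remove the $\varepsilon$ from both results.

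We also extend the Guth--Katz bound on rich rigid motions to all dimensions, with an $\varepsilon$ loss. Only $O(n^{d+1+\varepsilon}/t^d)$ isometries map into the set a subset of size at least $t$ that is not concentrated on a hypersurface of bounded degree, and this is tight up to the factor $n^\varepsilon$. The main tool is an entropy inequality obtained by comparing many iterated polynomial partitions of one incidence structure.
\end{abstract}

\section{Introduction}

For a graph $G=(V,E)$, let $f_G:(\R^d)^V\to\R^E$ send a placement of the vertices to its list of squared edge lengths. This paper concerns the following extension of the distinct distances problem of Erd\H{o}s \cite{Erdos}, which is the case $G=K_2$.

\begin{problem}\label{prob}
How small can $|f_G(P^V)|$ be for a set $P$ of $n$ points in $\R^d$?
\end{problem}

Translations preserve edge lengths, so an integer grid has $|f_G(P^V)|\ll n^{|V|-1}$. In the plane, the matching lower bound was proved for the triangle by Rudnev \cite{Rudnev}. It was extended to all rigid graphs on at least three vertices by Dewar, Frankl, Mansfield, Nixon, Passant and Warren \cite{DFMNPW}, building on Iosevich and Passant \cite{IP}. These results all rest on one theorem of Guth and Katz \cite{GK}, proved in the framework of Elekes and Sharir \cite{ES}: for $t\geq2$, only $O(n^3/t^2)$ rigid motions of the plane map $t$ points of $P$ into $P$. The lack of such a theorem for $d\geq3$ is singled out in \cite[Section 6.1]{DFMNPW} as a major obstacle to a theory in higher dimensions. We supply one, and use its proof to attack Problem \ref{prob}.

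\subsection{Congruence classes and rigid graphs}

For the complete graph $K_k$, the set $f_{K_k}(P^k)$ lists the congruence classes of $k$-tuples in $P$. Our first result makes no assumption on $P$.

\begin{theorem}\label{thm:complete}
Let $k\geq d+1$ and $\varepsilon>0$. Every set $P$ of $n$ points in $\R^d$ satisfies
\[
\big|f_{K_k}(P^k)\big|\gg n^{k-1-\varepsilon}.
\]
There is a $k_0(d)$ such that for $k\geq k_0(d)$ this also holds with $\varepsilon=0$.
\end{theorem}

Thus $P$ determines $n^{d-o(1)}$ distinct, possibly degenerate, $d$-simplices. A Gram matrix determines a congruence class, so the same bounds hold for the number of $k\times k$ Gram matrices of vectors from $P$, a quantity treated for $d\leq3$ in \cite{DFMNPW}.

For other graphs we use the language of $g$-rigidity \cite{CMNT,DFMNPW}. Here $g$ is a symmetric or anti-symmetric polynomial in several points of $\R^d$, the map $f_{g,G}$ evaluates $g$ on each edge of a hypergraph $G$, and $\Gamma_g$ is the group of invertible affine maps preserving $g$. The hypergraph is \emph{$g$-rigid} if, near a generic placement, the fibre of $f_{g,G}$ is a $\Gamma_g$-orbit. Call a non-empty finite set \emph{$D$-spread} if no hypersurface of degree at most $D$ contains more than half of its points.

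\begin{theorem}\label{thm:rigid}
Suppose that $\Gamma_g$ consists of Euclidean isometries. Let $G=(V,E)$ be $g$-rigid with $|V|\geq d+1$, and let $\varepsilon>0$. There is a $D=D(g,G,\varepsilon)$ such that every $D$-spread set $P$ of $n$ points in $\R^d$ satisfies
\[
\big|f_{g,G}(P^V)\big|\gg n^{|V|-1-\varepsilon}.
\]
If $|V|\geq k_0(d)$, this also holds with $\varepsilon=0$.
\end{theorem}

Taking $g$ to be the squared distance or the dot product, this applies to graphs that are rigid, or locally completable, in $\R^d$. The general energy theorem of \cite{DFMNPW} has a similar hypothesis on $P$.

\subsection{Rich isometries and energy}

An isometry $\theta$ is \emph{$(t,D)$-rich} if $\theta Q\subseteq P$ for some $D$-spread set $Q\subseteq P$ with $|Q|\geq t$.

\begin{theorem}\label{thm:rich}
For every $d$ and $\varepsilon>0$ there is a $D$ such that, for every set of $n$ points in $\R^d$ and every $t\geq1$, the number of $(t,D)$-rich isometries is $O(n^{d+1+\varepsilon}/t^d)$.
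\end{theorem}

Proposition \ref{prop:tight} shows that this is tight up to the factor $n^\varepsilon$. It would not be enough to ask that $Q$ affinely spans $\R^d$. Indeed, the Lenz configuration of two concentric regular $(n/2)$-gons in orthogonal planes of $\R^4$ has at least $n^2/4$ symmetries. The same set contains $\Omega(n^7)$ pairs of congruent non-degenerate simplices, whereas the usual Cauchy--Schwarz route to Theorem \ref{thm:complete} needs $O(n^{6+\varepsilon})$. We show that a bounded partition of $P$ removes every obstruction of this kind.

\begin{theorem}\label{thm:energy}
For every $d$ and $\varepsilon>0$, any set of $n$ points in $\R^d$ can be partitioned into $O(1)$ parts, each containing $O(n^{d+2+\varepsilon})$ pairs of congruent affinely independent $(d+1)$-tuples.
\end{theorem}

\subsection{Earlier work in higher dimensions}

Bardwell-Evans and Sheffer \cite{BS} extended the Elekes--Sharir framework to $\R^d$. The case $G=K_2$ was recently settled, up to $n^{o(1)}$ in $\R^3$ by Tidor, Yu and Zakharov \cite{TYZ}, and up to constants for all $d\geq3$ by OpenAI \cite{OpenAI}. Both papers bound very rich motions of $\R^3$. Under their non-concentration assumptions on $P$, which differ from ours, Tidor, Yu and Zakharov obtain $O(n^3t^{-3/2}\log^{3/2}n)$ for $t\gg n^{2/3}$, and they expect that this is not tight. Our bound $n^{4+\varepsilon}t^{-3}$ is smaller once $t\geq n^{2/3+\varepsilon}$. For bounded $t$ the question is of joints type; compare \cite{TYZhao}.

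For general graphs, Barnwal, Chen, Lee, Palsson, Pulver and Senger \cite{BCLPPS} prove lower bounds by placing one vertex at a time. For $K_{d+1}$ their exponent is at most $d/2+1$, while Theorem \ref{thm:complete} gives $d$.

\subsection{The method and the layout of the paper}

Consider the incidence relation $\theta x=y$, with $x,y\in P$. One can vary $\theta$ with $(x,y)$ fixed, by an infinitesimal rotation $\xi$. One can also vary $y$ with $\theta$ fixed, in a direction $w$. Proposition \ref{prop:key} says, roughly, that the entropy available in the direction $\xi w$ is at least the sum of the entropies available in the directions $\xi$ and $w$. This is a discrete counterpart of the role played by Lie brackets in the work of Tao and Wright \cite{TW}.

The proof iterates polynomial partitions \cite{GK,ST}, on both sides of the relation as in \cite{FPSSZ}. Any one order of partitioning detects only some of the products $\xi w$. The new idea is to run many orders at once and to chain them together by conditional entropy.

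In Section \ref{sec:main} we state Proposition \ref{prop:key} and deduce the main theorems from it, and in Section \ref{sec:key} we prove it. Section \ref{sec:large} contains the separate, elementary argument that removes $\varepsilon$. Section \ref{sec:end} lists open problems.

\subsection{Notation and terminology}

Throughout, $n=|P|$ and $[m]=\{1,\dots,m\}$. We write $X\ll Y$ for $X=O(Y)$. In the theorems above, implied constants may depend on $d,k,g,G,\varepsilon$, but not on $P$ or $t$. Shannon entropy is denoted by $H$, and $\so(d)$ is the space of skew-symmetric $d\times d$ matrices. A tuple is in \emph{general position} if any $d+1$ of its entries are affinely independent.

\section{Counting isometries and realisations}\label{sec:main}

\subsection{Filtration preliminaries}

Fix an integer $r\geq2$ and put
\[
m=r^2,\qquad T=(4d+6)m,\qquad N=d^2+d,\qquad u=\big\lceil n^{1/(2Nm^3)}\big\rceil,\qquad q=u^{2Nm}.
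\]
In Sections 2.1--2.3 and Section \ref{sec:key}, we assume that $n$ is large in terms of $d$ and $r$. Logarithms and entropies are taken to base $q$, and implied constants depend \emph{only on $d$}. Since $m^2/2\leq\log n\leq m^2$, an additive error $O(rm)$ corresponds to a factor $n^{O(1/r)}$.

A \emph{filtration} is a sequence of subspaces $F^0\supseteq F^1\supseteq\cdots$ of a vector space, with $F^\tau=0$ for $\tau\geq2T$. Its \emph{degree} is $\deg F=\sum_\tau\dim F^\tau$. An \emph{$m$-filtration} is a tuple $F=(F_s)_{s\in[m]}$ of filtrations, and its degree is $\sum_s\deg F_s$. Inclusions and products of tuples are read componentwise.

\begin{prop}\label{prop:key}
One can attach an $m$-filtration $Y(x)$ of $\R^d$ to each $x\in P$ so that the following holds. Let $\theta$ be a random isometry, defined on a finite probability space whose outcomes each have probability at least $n^{-2d-3}$. Then there is an $m$-filtration $\Xi$ of the space of affine vector fields on $\R^d$, which is a function of $\theta$, with this property. For every random point $x\in P$ with $y:=\theta x\in P$, there are random $m$-filtrations $R$ of $\so(d)$ and $W,U$ of $\R^d$, and a random subspace $Z$ containing every $W_s^0$, such that:
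\begin{enumerate}
\item[(a)] $W^\tau\subseteq Y^\tau(y)\subseteq U^\tau$;
\item[(b)] $R^\mu W^\nu\subseteq U^{\mu+\nu+1}$ and $R^\tau Z\subseteq U^\tau$;
\item[(c)] the field $z\mapsto\xi(z-y)$ lies in $\Xi^\tau$ for all $\xi\in R^\tau$, and $v(y)\in U^\tau$ for all $v\in\Xi^\tau$;
\item[(d)] conditionally on any event of probability at least $1/q$,
\begin{align*}
H(\theta\mid x,y)&\leq\Ex\deg R+O(rm),\\
H(x\mid\theta)&\leq\Ex\deg W+O(rm),\\
\Ex\deg U&\leq2\log n-H(x\mid\theta)+O(rm).
\end{align*}
\end{enumerate}
\end{prop}

We combine this with two lemmas from linear algebra.

\begin{lemma}\label{lem:minors}
Let $M$ be a matrix of polynomials with rank $c$ at a point $z$. Suppose that all of its $(c+1)$-minors have zero derivative at $z$ in the direction $w$. Then $\partial_wM(z)$ maps the kernel of $M(z)$ into the image of $M(z)$.
\end{lemma}

\begin{proof}
Choose bases in which $M(z)$ has a $c\times c$ identity block in its top left corner and zeros elsewhere. The derivatives of the minors bordering this block are the entries of the bottom right block of $\partial_wM(z)$.
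\end{proof}

\begin{lemma}\label{lem:skew}
Let $R$ be a filtration of $\so(d)$, let $W,U$ be filtrations of $\R^d$, and let $Z\supseteq W^0$ be a subspace. Suppose that $W^\tau\subseteq U^\tau$, $R^\mu W^\nu\subseteq U^{\mu+\nu+1}$ and $R^\tau Z\subseteq U^\tau$ for all indices.
\begin{enumerate}
\item[(i)] If $Z=\R^d$, then $2\deg R\leq(d-1)(\deg U-\deg W)$.
\item[(ii)] Let $(e_j)_{j\in J}$ be a basis of a complement of $Z$. For $j\in J$, let $U^{(j)}$ be a filtration whose $\tau$-th space contains $R^\tau e_j$ and is orthogonal to no non-zero vector of $W^\tau$, for every $\tau$. Then
\[
2\deg R\leq(d-|J|)(\deg U-\deg W)+\sum_{j\in J}\big(\deg U^{(j)}-\deg W\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{order} of a non-zero vector in a filtration is the number of spaces containing it. Choose a basis of $W^0$ adapted to $W$, listed by decreasing order. Extend it to a basis of $Z$, and then by the $e_j$ to a basis $f_1,\dots,f_d$ of $\R^d$. Let $w_1\geq\dots\geq w_d\geq0$ be the orders in $W$, so that $\sum w_i=\deg W$. Put $F_j=U$ if $f_j\in Z$, and $F_j=U^{(j')}$ if $f_j=e_{j'}$.

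The \emph{leading index} of $v\neq0$ is the least $i$ with $\langle v,f_i\rangle\neq0$. Let $w_i+\delta_{ij}$ be the largest order in $F_j$ of a vector with leading index $i$. Vectors with distinct leading indices are linearly independent, so
\begin{equation}\label{eq:column}
\sum_i\delta_{ij}\leq\deg F_j-\deg W.
\end{equation}
Also $\delta_{ij}\geq0$. Indeed, if $\tau=w_i-1\geq0$, then $f_1,\dots,f_i$ lie in $W^\tau$, and so they define independent functionals on $F_j^\tau$.

The \emph{leading pair} of a non-zero $\xi\in\so(d)$ is the lexicographically first $i<j$ with $\langle\xi f_j,f_i\rangle\neq0$. By skew-symmetry, $\xi f_j$ then has leading index $i$, and $\xi f_i$ has leading index $j$. If $\xi$ has order $\rho\geq1$ in $R$, the hypotheses give
\[
w_i+\delta_{ij}\geq\rho+w_j,\qquad w_j+\delta_{ji}\geq\rho+w_i.
\]
Hence $2\rho\leq\delta_{ij}+\delta_{ji}$. Gaussian elimination, starting from the smallest space, gives a basis of $R^0$ that is adapted to $R$ and has distinct leading pairs. Summing over this basis, we get $2\deg R\leq\sum_{i\neq j}\delta_{ij}$. Part (ii) now follows from \eqref{eq:column}. So does part (i), where $\delta_{ij}$ does not depend on $j$.
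\end{proof}

\subsection{Proof of Theorem \ref{thm:rich}}

Put $D=2Tmd$, and let $\mathcal R$ be the set of $(t,D)$-rich isometries, which we may assume is non-empty. Each is determined by a simplex in $P$ and its image, so $|\mathcal R|\leq n^{2d+2}$. Choose $\theta$ uniformly from $\mathcal R$, then choose $x$ uniformly from a fixed set $Q_\theta$ witnessing its richness, and apply Proposition \ref{prop:key}.

For each $s\in[m]$ and $\tau<2T$, the rank of the evaluation map $v\mapsto v(z)$ on $\Xi_s^\tau$ is maximal for all $z$ outside a hypersurface of degree at most $d$. Condition on the event that $y$ avoids these $2Tm$ hypersurfaces. For every $\theta$ this retains at least half of $Q_\theta$, so
\[
H(\theta)\geq\log|\mathcal R|-1,\qquad\kappa:=H(x\mid\theta)\geq\log t-1.
\]
On this event, Lemma \ref{lem:minors} and (c) give $R^\tau\R^d\subseteq U^\tau$. Applying Lemma \ref{lem:skew}(i) in each component, and then (d), we obtain
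\[
H(\theta\mid x,y)\leq(d-1)(\log n-\kappa)+O(rm).
\]
By the chain rule,
\begin{equation}\label{eq:chainrule}
H(\theta)+H(x\mid\theta)\leq2\log n+H(\theta\mid x,y).
\end{equation}
Therefore $H(\theta)\leq(d+1)\log n-d\kappa+O(rm)$, that is, $|\mathcal R|\leq n^{d+1+O(1/r)}/t^d$. It remains to take $r$ large in terms of $d$ and $\varepsilon$.\qed

\subsection{Proof of Theorem \ref{thm:energy}}

Partition $P$ so that, for $y,y'$ in the same part and all $s,\tau$, the orthogonal projections onto $Y_s^\tau(y)$ and $Y_s^\tau(y')$ differ by less than $1$ in operator norm. By compactness, the number of parts can be bounded in terms of $d$ and $r$. Within a part, no non-zero vector of $Y_s^\tau(y)$ is orthogonal to $Y_s^\tau(y')$.

Fix a part $P'$. Let $\Omega$ be the set of tuples $(\theta,x_0,\dots,x_d)$ in which the $x_i\in P'$ are affinely independent and $\theta$ is an isometry with every $y_i:=\theta x_i$ in $P'$. We must bound $|\Omega|$, which is at most $n^{2d+2}$ and which we may assume is non-zero. Give $\Omega$ the uniform measure. Proposition \ref{prop:key} provides one $\Xi$, together with $R^{(i)},W^{(i)},U^{(i)},Z^{(i)}$ for each $x_i$.

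For each $i$, choose a set $J_i$ such that $(y_j-y_i)_{j\in J_i}$ is a basis of a complement of $Z^{(i)}$. Condition on the most likely value of $(J_0,\dots,J_d)$. Put $\lambda_i=\log n-H(x_i\mid\theta)$, and relabel so that $\lambda_0$ is the smallest. By (d),
\[
\Ex\big(\deg U^{(j)}-\deg W^{(0)}\big)\leq\lambda_j+\lambda_0+O(rm)\qquad(0\leq j\leq d).
\]
By (c), an element of the $\tau$-th space of $R^{(0)}$ sends $y_j-y_0$ into the $\tau$-th space of $U^{(j)}$. The orthogonality hypothesis of Lemma \ref{lem:skew}(ii) follows from (a) and the choice of $P'$. That lemma and (d) give
\[
2H(\theta\mid x_0,y_0)\leq2(d-|J_0|)\lambda_0+\sum_{j\in J_0}(\lambda_j+\lambda_0)+O(rm)\leq2\sum_{j=1}^d\lambda_j+O(rm).
\]
Now \eqref{eq:chainrule} yields $H(\theta)\leq\log n+\sum_{i=0}^d\lambda_i+O(rm)$, and so
\[
\log|\Omega|\leq1+H(\theta)+\sum_{i=0}^dH(x_i\mid\theta)\leq(d+2)\log n+O(rm).
\]
Again we finish by taking $r$ large.\qed

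\subsection{Proofs of Theorems \ref{thm:complete} and \ref{thm:rigid}}

Let $\varepsilon>0$ and $k\geq d+1$, and partition $P$ into $C=O(1)$ parts by Theorem \ref{thm:energy}. An isometry is determined by its action on a simplex. Hence each part contains $O(n^{k+1+\varepsilon})$ pairs of congruent $k$-tuples in general position. If $k\geq k_0(d)$, then Proposition \ref{prop:large} below gives the same conclusion with $\varepsilon=0$ and $C=1$. In either case, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:CS}
\text{any $\Omega(n^k)$ general position $k$-tuples from one part meet $\Omega(n^{k-1-\varepsilon})$ congruence classes.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
We use induction on $d$, taking $k_0$ to be non-decreasing. The case $d=0$ is trivial. Let $P'$ be the largest part. If some hyperplane contains at least $2^{-k-1}|P'|$ of its points, apply the induction hypothesis there. Otherwise choose $k$ points of $P'$ in turn, each avoiding the at most $2^k$ flats spanned by $d$ or fewer of its predecessors. This gives at least $(|P'|/2)^k$ tuples in general position, and \eqref{eq:CS} applies.
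\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $\Phi$ be the product of a largest not identically zero minor of the Jacobian of $f_{g,G}$ with the determinants that test general position. Placements with $\Phi\neq0$ are infinitesimally $g$-rigid and affinely spanning. By \cite[Proposition 2.8]{DFMNPW}, those with a given value of $f_{g,G}$ lie in $O(1)$ orbits of $\Gamma_g$, and hence in $O(1)$ congruence classes.

Put $D=C\deg\Phi$. Some part $P'$ with $|P'|\geq n/(4C)$ has at least a quarter of its points off every hypersurface of degree at most $\deg\Phi$. Otherwise, a union of $C$ such hypersurfaces would contain at least $9n/16$ points. Place the vertices in $P'$ one at a time, keeping the partially evaluated $\Phi$ non-zero. At each stage it suffices to avoid the zero set of one non-zero coefficient, so there are at least $|P'|/4$ choices. The theorem follows from \eqref{eq:CS} with $k=|V|$.
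\end{proof}

\subsection{Sets with many rich isometries}

\begin{prop}\label{prop:tight}
Let $d\geq3$ and $D\geq1$. There is a $C=C(d,D)$ such that, whenever $C\leq t\leq n/C$, some set of $n$ points in $\R^d$ has $\Omega\big(n^{d+1}/(t^d\ln n)\big)$ isometries that are $(t,D)$-rich.
\end{prop}

\begin{proof}
We use Kneser's neighbouring lattices \cite{Kneser}. Let $L_1=\Z^d,\dots,L_h$ represent the finitely many isometry classes of integral unimodular lattices in $\R^d$. Let $P$ contain all their points of length at most $\rho$, where $\rho=\Theta(n^{1/d})$. Put $K=cn/t$ for a small $c=c(d)>0$, and let $p\in[K,2K]$ be prime.

There are $\Theta(p^{d-2})$ isotropic lines in $\mathbb F_p^d$, and each is spanned by some $v\in\Z^d$ with $p^2\mid v\cdot v$. Put
\[
\Lambda=\{x\in\Z^d:p\mid x\cdot v\},\qquad\Lambda'=\Lambda+\Z v/p.
\]
Then $\Lambda'$ is integral and unimodular, so some orthogonal map $A$ takes it to some $L_i$. Since $\Lambda'\cap\Z^d=\Lambda$ determines the prime and the line, each $A$ arises at most $h$ times.

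A non-zero vector of $\mathbb F_p^d$ is orthogonal to $O(p^{d-3})$ isotropic lines. So for at least half of the lines, every non-zero vector of $\Lambda$ has length $\Omega(p^{1/d})$. By Minkowski's second theorem, $\Lambda$ then has a basis of vectors of length $O(p^{1/d})$.

Fix such a line. For $a\in\Z^d$ and $a'\in\Lambda'$ of length at most $\rho/4$, the isometry $x\mapsto A(x-a+a')$ maps a box in $(a+\Lambda)\cap P$ into $P$, and this box has $\Omega((n/p)^{1/d})$ points along each side. For small $c$ and large $C$, the box has at least $t$ points and is $D$-spread by the Schwartz--Zippel lemma. The lattice $\Z^d+\Lambda'$ has covolume $1/p$, so $a'-a$ takes $\Omega(np)$ values. Summing over the lines and the $\Omega(K/\ln K)$ primes gives $\Omega(nK^d/\ln K)$ isometries.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}\label{sec:key}

\subsection{Tangent spaces of finite sets}

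Let $S\subset\R^M$ be finite, where $M\leq2N$. For $z\in S$ and $s\in[m]$, define
\[
\Tan_s(S,z)=\{w\in\R^M:\partial_w\varphi(z)=0\text{ whenever }\varphi|_S=0\text{ and }\deg\varphi\leq q^s\}.
\]
These spaces decrease as $s$ grows or $S$ shrinks. We write $\Tan(S,z)$ for the tuple of all $m$ of them. The dimension of a tuple of spaces means the sum of their dimensions. A \emph{cut} is a map that sends a point to the signs at that point of at most $q^2$ polynomials, each of degree at most $q^m$.

The next three lemmas show that $\dim\Tan$ measures how much entropy a cut can extract. They are coarse versions, suited to finite sets, of ideas of Barone and Basu \cite{BB}, Walsh \cite{Walsh}, and Tidor, Yu and Zakharov \cite[Section 4]{TYZ}.

\begin{lemma}\label{lem:upper}
Let $z$ be a random point of $S$, with any distribution, and let $\sigma$ be a cut. Then
\[
H(\sigma(z))\leq\Ex\dim\Tan(S,z)+O(1).
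\]
If $\Tan_m(S,z)$ is always zero, then the same bound holds for $H(z)$.
\end{lemma}

\begin{proof}
For each \emph{level} $s\in[m]$, choose $M$ generic polynomials of degree at most $q^s$ vanishing on $S$. Their differentials cut out $\Tan_s(S,z)$ at every $z\in S$. At each $z$, greedily select polynomials $f_1,\dots,f_c$ with independent differentials, so that for every $s$ exactly $M-\dim\Tan_s(S,z)$ of them have level at most $s$. There are at most $2^{mM}\leq q$ selections, so we may condition on the selection at a cost of $1$.

Let $\varphi_i$ be the polynomials of the cut. Let $F$ be the product of the $\varphi_i^2-\eta^2$, for a tiny $\eta>0$, with the sum of the squares of the $c\times c$ minors of the Jacobian of $(f_1,\dots,f_c)$. Then $\deg F\leq q^{m+3}$. The point $z$ lies on the manifold $\mathcal M=\{f_1=\dots=f_c=0,\ F\neq0\}$, and its connected component determines $\sigma(z)$.

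The function $F^2/(1+|z|^2)^{\deg F+1}$ is positive on $\mathcal M$ and has compact superlevel sets there. After we add a small generic linear function, it has a non-degenerate local maximum on each component. Such a point is an isolated solution of $f_1=\dots=f_c=0$ together with $M-c$ determinantal equations of degree $O(q^{m+3})$, for which there are $O(1)$ choices. By B\'ezout's theorem, the logarithm of the number of components is at most
\[
\sum_{i=1}^c\operatorname{level}(f_i)+m(M-c)+O(1)=M+\sum_{s=1}^{m-1}\dim\Tan_s(S,z)+O(1).
\]
This proves the first claim. If $\Tan_m(S,z)=0$, then $c=M$ and the components are points.
\end{proof}

Let $h(S,\Delta)$ be the dimension of the space of functions on $S$ given by polynomials of degree at most $\Delta$.

\begin{lemma}\label{lem:growth}
Give $S$ a probability measure. Suppose that every $S'\subseteq S$ of mass greater than $u^{-2}$ contains a point $z$ with $\dim\Tan_s(S',z)\geq a$. Let $\Delta$ be a positive integer with $u\Delta\leq q^s$. Then from any $S_1\subseteq S$ we can delete mass at most $1/u$ to leave a set $S_2$ with
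\[
h(S_1,u\Delta)\gg u^a\,h(S_2,\Delta).
\]
\end{lemma}

\begin{proof}
Put $e=\lfloor u/2\rfloor$. Choose a subspace $L$ of codimension $a$ such that $L+\Tan_s(S',z)=\R^M$ whenever $z\in S'\subseteq S$ and $\dim\Tan_s(S',z)\geq a$. Let $\mathcal V$ be the space of polynomials of degree at most $u\Delta$ whose derivatives along $L$ of orders $0,\dots,e-1$ vanish on $S_1$. Its codimension is $O(u^{M-a}h(S_1,u\Delta))$.

Take a generic $\varphi\in\mathcal V$. For $1\leq j<e$, let $B_j$ be the set of points of $S_1$ at which $\varphi$ vanishes to order exactly $j$. All derivatives of order $j-1$ vanish on $B_j$. So at $z\in B_j$, the $j$-th derivative is a non-zero symmetric form that vanishes if one argument lies in $\Tan_s(B_j,z)$, and also if all arguments lie in $L$. This forces $\dim\Tan_s(B_j,z)<a$. Hence $B_j$ has mass at most $u^{-2}$. Delete every $B_j$ to obtain $S_2$. By genericity, all members of $\mathcal V$ vanish to order at least $e$ on $S_2$.

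Choose $h(S_2,\Delta)$ points $z_i\in S_2$ and polynomials $\psi_i$ of degree at most $\Delta$ with $\psi_i(z_j)=\delta_{ij}$. The products $\psi_i^e\,(z-z_i)^\alpha$ with $|\alpha|<e$ have degree at most $u\Delta$. Their jets of order $e-1$ on $S_2$ are linearly independent, so they are independent modulo $\mathcal V$. There are $\Omega(u^Mh(S_2,\Delta))$ of them, and the lemma follows.
\end{proof}

For a random point $z$ and a random variable $\omega$, write $\Tan(z\mid\omega)=\Tan(S,z)$, where $S$ is the set of values taken by $z$ on the outcomes with the same value of $\omega$. Adding information to $\omega$ can only shrink these spaces.

\begin{lemma}\label{lem:partition}
Let $z$ be a random point of $\R^M$, where $M\leq N$, whose values each have probability at least $n^{-2d-3}$. There is a label $\chi=\chi(z)$ with at most $q^2$ values, and for each label a cut $\sigma$ using at most $q$ polynomials, such that the value of $(\chi,\sigma)$ at any outcome has probability at most $q^{1-\dim\Tan(z\mid\chi)}$.
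\end{lemma}

\begin{proof}
For a non-empty subset $S$ of the support, put
\[
a_s(S)=\max_{z\in S}\dim\Tan_s(S,z),\qquad w(S)=\sum_sa_s(S)\leq mN.
\]
Choose $S$ to maximise $\mathbb P(z\in S)\,u^{-2w(S)}$, and write $w=w(S)$. Then $\mathbb P(z\in S)\geq1/q$. Normalise the measure on $S$. By maximality, every subset of mass greater than $u^{-2}$ has the same numbers $a_s$ as $S$.

Apply Lemma \ref{lem:growth} repeatedly, with $\Delta=u^{j-1}$ and $s=\lceil j/(2Nm)\rceil$, for $j=2Nm^2,\dots,1$. As $q$ is large, we find that
\begin{equation}\label{eq:hilbert}
h(S_1,q^m)>q^{w-1}\quad\text{for every $S_1\subseteq S$ of mass greater than $2Nm^2/u$.}
\end{equation}

We now bisect $S$ repeatedly. Suppose that there are currently $j\leq q^{w-1}$ pieces. Take a generic $(j+1)$-dimensional space of polynomials of degree at most $q^m$. By the ham sandwich theorem, some non-zero member is positive on at most half of each piece and negative on at most half of each piece. By genericity, its zero set $S_1$ in $S$ has $h(S_1,q^m)\leq j$, and so has mass at most $2Nm^2/u$ by \eqref{eq:hilbert}. Discard $S_1$ and split each piece by sign.

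After $O(m\ln q)$ rounds, every piece has mass at most $q^{1-w}$, and at most half of $S$ has been discarded. Give the surviving points the first label. They have probability at least $1/(2q)$, and $\dim\Tan(z\mid\chi)\leq w$ on them. Repeat the whole construction on the unlabelled points. None remain after $O(q\ln n)\leq q^2$ repetitions.
\end{proof}

\subsection{The processes}

A \emph{process} is a sequence of $2T$ steps, numbered from $0$, each of which adds information to a history $\omega$. A \emph{step on $z$} applies Lemma \ref{lem:partition} to the law of $z$ given the current history, and appends first $\chi$ and then $\sigma$. Its \emph{tangent space} is $X=\Tan(z\mid\omega,\chi)$. At every outcome,
\begin{equation}\label{eq:mass}
\text{a step multiplies the probability of the history by at most $q^{1-\dim X}$.}
\end{equation}

Suppose that all steps are on the same point $z$. Their tangent spaces then decrease, and $\dim X\geq m$ for as long as the last component of $X$ is non-zero. Since $q^{(1-m)(T+1)}<n^{-2d-3}$, that component is zero at step $T$. By Lemma \ref{lem:upper},
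\begin{equation}\label{eq:end}
H(z\mid\text{the history up to the label of step }T)=O(m).
\end{equation}

First run such a process on a uniformly random point $x$ of $P$, and let $Y^\tau(x)$ be the tangent space of step $\tau$. This defines $Y$ from $P$ alone. By \eqref{eq:mass},
\begin{equation}\label{eq:Y}
\deg Y(x)\leq\log n+2T\qquad\text{for every }x\in P.
\end{equation}

Now let $\theta,x,y$ be as in the proposition. Write $\theta z=Az+c$, regard $\theta=(A,c)$ as a point of $\R^N$, and put $b=(x,y)\in\R^{2d}$. We define processes $0,\dots,r$ as follows.
\begin{itemize}
\item For $i<r$, step $\tau$ of process $i$ is on $b$ if $(\tau\bmod r)<i$, and on $\theta$ otherwise.
\item Process $r$ follows the process already built for $P$, at $x$ and at $y$ simultaneously. We count its steps as steps on $b$, with tangent spaces $Y^\tau(x)\oplus Y^\tau(y)$. These contain $\Tan(b\mid\omega,\chi)$.
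\end{itemize}
Let $X^i_\tau$ be the tangent space of step $\tau$ of process $i$, and let $\omega^i$ be the complete history of that process.

Identify a vector $(\dot A,\dot c)$ at $\theta$ with the affine field $v(z)=\dot A\,\theta^{-1}(z)+\dot c$. Process $0$ involves only $\theta$, and we set $\Xi^\tau=X^0_\tau$. Differentiating the equation $y=Ax+c$ gives
\begin{equation}\label{eq:linear}
v(y)=\dot y-A\dot x.
\end{equation}
Let $I^i_\tau$ be the image of $X^i_\tau$ in $\R^d$, under $v\mapsto v(y)$ for a step on $\theta$, and under $(\dot x,\dot y)\mapsto\dot y-A\dot x$ for a step on $b$. For $\tau<2T$ define
\[
U^\tau=\bigcap_{\tau'\leq\tau}\big(I^0_{\tau'}+\dots+I^r_{\tau'}\big).
\]
Process $r$ shows that $Y^\tau(y)\subseteq U^\tau$. Process $0$ shows that $v(y)\in U^\tau$ for $v\in\Xi^\tau$.

From now on, entropies and expectations are conditional on a fixed event of probability at least $1/q$. All processes and tangent spaces are still defined from the original probability space. Lemma \ref{lem:upper} and \eqref{eq:end} remain valid, and each label has entropy $O(1)$.

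\subsection{Chaining the processes}

We prove the third inequality in (d). By \eqref{eq:mass},
\begin{equation}\label{eq:lower}
H(\omega^i)\geq\sum_\tau\Ex\dim X^i_\tau-O(m)\qquad(i<r).
\end{equation}

Next run processes $i$ and $i+1$ side by side. At step $\tau$, once both labels are revealed, the two cuts form a single cut. If the two steps are on the same point, then the tangent space of that point, given everything revealed so far, lies in $J^i_\tau:=X^i_\tau\cap X^{i+1}_\tau$. Otherwise we regard the cut as a function of $(\theta,b)$. The tangent space of this point lies in the subspace $J^i_\tau$ of $X^i_\tau\oplus X^{i+1}_\tau$ defined by \eqref{eq:linear}. Lemma \ref{lem:upper} and the chain rule give
\begin{equation}\label{eq:joint}
H(\omega^i,\omega^{i+1})\leq\sum_\tau\Ex\dim J^i_\tau+O(m).
\end{equation}

Fix $\tau$, drop it from the notation, and let $l=\tau\bmod r$. Processes $0,\dots,l$ make a step on $\theta$, and the others make a step on $b$. Put $k_i=\dim X^i-\dim I^i$ and $c_i=\dim(I^i\cap I^{i+1})$. Mapping $J^i$ into $I^i\cap I^{i+1}$ and bounding the kernel, we get
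\[
\dim J^i\leq c_i+
\begin{cases}
k_i&\text{if }i<l,\\
k_l+k_{l+1}&\text{if }i=l,\\
k_{i+1}&\text{if }i>l.
\end{cases}
\]
Each $k_i$ occurs exactly once here. Therefore
\begin{equation}\label{eq:dimension}
\sum_{i=0}^r\dim X^i-\sum_{i=0}^{r-1}\dim J^i\geq\sum_{i=0}^r\dim I^i-\sum_{i=0}^{r-1}c_i\geq\dim(I^0+\dots+I^r)\geq\dim U^\tau.
\end{equation}

The history $\omega^0$ is a function of $\theta$, and $H(x\mid\omega^r)=O(m)$ by \eqref{eq:end}. Using \eqref{eq:lower}, \eqref{eq:joint}, \eqref{eq:dimension} and finally \eqref{eq:Y}, we conclude that
\begin{align*}
H(x\mid\theta)&\leq\sum_{i=0}^{r-1}H(\omega^{i+1}\mid\omega^i)+O(m)\\
&\leq\sum_\tau\Ex\big(\dim X^r_\tau-\dim U^\tau\big)+O(rm)\leq2\log n-\Ex\deg U+O(rm).
\end{align*}

\subsection{The filtrations $R$ and $W$}

Let $\delta$ be the list of the dimensions of all components of all the $I^i_\tau$. The number of its possible values is bounded in terms of $d$ and $r$, and so is at most $q$. In each process, number the steps on $b$ from $0$, and separately number the steps on $\theta$ from $0$.

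Let $\beta_\nu$ consist of $\theta$, $\delta$, and the history of each process up to and including the label of its $\nu$-th step on $b$. If a process has no such step, we include its whole history. Define $\alpha_\mu$ in the same way, with the roles of $\theta$ and $b$ exchanged. For $\mu,\nu<T$ put
\[
W^\nu=\Tan(b\mid\beta_\nu),\qquad\widetilde R^\mu=\Tan(\theta\mid\alpha_\mu),
\]
and let the later spaces be zero.

Since $\beta_\nu$ fixes $\theta$, the vectors of $W^\nu$ have the form $(A^{-1}w,w)$, which we identify with $w$. Since $\alpha_\mu$ fixes $b$, and $A$ is orthogonal, the vectors of $\widetilde R^\mu$ are fields $z\mapsto\xi(z-y)$ with $\xi=\dot AA^{-1}\in\so(d)$. We identify such a field with $\xi$. Monotonicity of tangent spaces gives $W^\nu\subseteq Y^\nu(y)$ and $\widetilde R^\mu\subseteq\Xi^\mu$. In particular, (a) holds.

To pass from $\beta_\nu$ to $\beta_{\nu+1}$, first reveal the pending cuts, which together form one cut of $b$. The steps on $\theta$ that follow are determined by $\theta$, and the next labels cost $O(r)$ in total. So Lemma \ref{lem:upper} gives
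\[
H(\beta_{\nu+1}\mid\beta_\nu)\leq\Ex\dim W^\nu+O(r).
\]
Also $H(\beta_0\mid\theta)=O(r)$, and $H(x\mid\beta_T)=O(m)$ by \eqref{eq:end} and process $r$. The same reasoning applies to the $\alpha_\mu$, with process $0$ in place of process $r$. Hence
\begin{equation}\label{eq:fibres}
H(x\mid\theta)\leq\Ex\deg W+O(rm),\qquad H(\theta\mid b)\leq\Ex\deg\widetilde R+O(rm).
\end{equation}

\begin{lemma}\label{lem:bracket}
Suppose that step $\tau$ of process $i$ is preceded by at most $\mu$ steps on $\theta$ and at most $\nu$ steps on $b$. Then $\widetilde R^\mu W^\nu\subseteq I^i_\tau$. Moreover, $\widetilde R^\tau Z\subseteq I^0_\tau$, where $Z:=W_1^0$.
\end{lemma}

\begin{proof}
We may assume that $\mu,\nu<T$. Work in one component $s$, and let $\xi\in\widetilde R^\mu$ and $w\in W^\nu$.

Suppose first that the step is on $\theta$. By monotonicity, the field $z\mapsto\xi(z-y)$ lies in $X^i_\tau$, and it is in the kernel of the evaluation map $v\mapsto v(y)$. On the outcomes with a given value of $\beta_\nu$, both the space $X^i_\tau$ and the rank of this map are constant. The minors of the next size are therefore polynomials in $b$, of degree at most $d\leq q$, that vanish on all these outcomes. So their derivatives in the direction $w$ vanish, and Lemma \ref{lem:minors} gives $\xi w\in I^i_\tau$. This argument needs only $w\in W_1^\nu$. Applied to process $0$ with $\mu=\tau$ and $\nu=0$, it proves the last claim.

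Suppose now that the step is on $b$. Then $(A^{-1}w,w)$ lies in $X^i_\tau$ and in the kernel of $(\dot x,\dot y)\mapsto\dot y-A\dot x$. Given $\alpha_\mu$, the space $X^i_\tau$ and the rank of this map are constant, and the minors are polynomials in $\theta$ of degree at most $d$. The derivative of the map in the direction $\dot A=\xi A$ sends $(A^{-1}w,w)$ to $-\xi w$. Lemma \ref{lem:minors} again gives $\xi w\in I^i_\tau$.
\end{proof}

Put $e=\lceil2T/r\rceil$. Let $\mu,\nu<T$ and $0\leq\tau\leq\mu+\nu-e$. Let $\nu_i$ be the number of steps on $b$ that precede step $\tau$ in process $i$. Then $\nu_0=0$, $\nu_r=\tau$ and $\nu_{i+1}-\nu_i\leq e$. So the least $i$ with $\nu_i\geq\tau-\mu$ also has $\nu_i\leq\nu$, and Lemma \ref{lem:bracket} gives $\widetilde R^\mu W^\nu\subseteq I^i_\tau$. Since this holds for every such $\tau$, we have
\[
\widetilde R^\mu W^\nu\subseteq U^{\mu+\nu-e}\qquad\text{whenever }\mu+\nu\geq e.
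\]
Finally, set $R^\mu=\widetilde R^{\mu+e+1}\subseteq\widetilde R^\mu$. Then (b) and (c) hold. The shift lowers the degree by $O(em)=O(rm)$, so \eqref{eq:fibres} gives the first two inequalities in (d). This completes the proof of Proposition \ref{prop:key}.\qed

\section{Removing $\varepsilon$ for large graphs}\label{sec:large}

This section is independent of Section \ref{sec:key}. Its aim is the following result.

\begin{prop}\label{prop:large}
There is a $k_0(d)$ such that, for $k\geq k_0(d)$, every set of $n$ points in $\R^d$ contains $O(n^{k+1})$ pairs of congruent $k$-tuples in general position.
\end{prop}

We will attach to each point a short list of frames, in such a way that a rich isometry must match two listed frames. The lists are built from nearest neighbours.

\begin{lemma}\label{lem:neighbour}
Fix $t>0$ and $M\geq1$. Consider finitely supported measures of mass at most $Mt$ on Euclidean spaces of dimension at most $d^2$. To each atom $z$ of such a measure $\mu$ one can assign a list $\mathcal L_\mu(z)$ of $O(M^2)$ atoms so that the following holds. Let $\mu,\mu'$ be two such measures, let $\phi$ be an isometry, and let $\nu\leq\mu$ be a measure with $\phi_*\nu\leq\mu'$. Then, apart from one atom and a set of $\nu$-mass at most $t$, every atom $z$ of $\nu$ admits an atom $z^*\neq z$ of $\nu$ with
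\[
z^*\in\mathcal L_\mu(z)\qquad\text{and}\qquad\phi z^*\in\mathcal L_{\mu'}(\phi z).
\]
\end{lemma}

\begin{proof}
Call two atoms of $\mu$ \emph{comparable} if their masses differ by a factor of at most $20M$. Let $\mathcal L_\mu(z)$ consist of all atoms of mass at least $t/20$, together with the $\lceil CM^2\rceil$ comparable atoms nearest to $z$ (or all of them, if there are fewer). Here $C$ is a large constant.

The atoms with $\nu(z)\geq t/20$ serve as partners for each other, unless there is only one. Among the other atoms, discard those with $10M\nu(z)<\max\{\mu(z),\mu'(\phi z)\}$. Sort the rest into classes $2^j\leq\nu(z)<2^{j+1}$, and discard the classes with one element. Each of these two deletions removes mass at most $t/5$.

For each remaining $z$, let $z^*$ be a nearest other member of its class. Then $z^*$ is comparable to $z$. Let $B_z$ be the closed ball about $z$ through $z^*$. A point lies in $O(1)$ of the balls from one class, because any two centres other than the point itself subtend an angle of at least $\pi/3$ there. Let $a(z)$ count the atoms of $\mu$ in $B_z$ that are comparable to $z$. An atom $z'$ is counted only when $\nu(z)\leq20M\mu(z')$. Summing a geometric series over the classes gives
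\[
\sum_z\nu(z)a(z)\ll\sum_{z'}M\mu(z')\leq M^2t.
\]
So outside a set of mass $t/5$ we have $a(z)\leq CM^2$, and hence $z^*\in\mathcal L_\mu(z)$. The same argument applies to $\mu'$.
\end{proof}

\begin{lemma}\label{lem:crude}
There are $C_0,C_1$, depending only on $d$, with the following property. For $1\leq t\leq n$, at most $n(2n/t)^{C_1}$ isometries $\theta$ are such that $P\cap\theta^{-1}P$ has at least $t$ points outside every union of $C_0$ hyperplanes.
\end{lemma}

\begin{proof}
Put $K=2n/t\geq2$. For $\ell=0,\dots,d$ we assign to each $x\in P$ a list of at most $K^{O(1)}$ orthonormal $\ell$-frames. Given an isometry $\theta$ with linear part $A$, call $x\in P\cap\theta^{-1}P$ \emph{matched} if $A$ maps a frame listed at $x$ to a frame listed at $\theta x$. We will ensure that, for every $\theta$, all but $\ell t/(2d)$ of the unmatched points of $P\cap\theta^{-1}P$ lie on $O(1)$ hyperplanes. For $\ell=0$ we list the empty frame.

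Suppose that the lists exist for some $\ell<d$. Identify each $\ell$-dimensional subspace $E$ with its projection matrix $\Pi_E\in\R^{d^2}$; orthogonal maps act isometrically on these matrices. Let $\mu(E)$ be the number of points of $P$ with a listed frame spanning $E$. Let $\mu_E$ be the projection to $E^\perp$ of the counting measure on $P$. Apply Lemma \ref{lem:neighbour} to these measures with $ct$ in place of $t$, where $c=c(d)$ is small, and with $M=K^{O(1)}$. Extend each frame $(f_1,\dots,f_\ell)$ listed at $x$, with span $E$, in all of the following ways.
\begin{enumerate}
\item[(1)] For $E^*\in\mathcal L_\mu(E)$, take the first $i$, if there is one, with $\Pi_{E^*}f_i\notin E$. Append the normalised projection of $\Pi_{E^*}f_i$ to $E^\perp$.
\item[(2)] Let $z$ be the projection of $x$ to $E^\perp$. For $z^*\neq z$ in $\mathcal L_{\mu_E}(z)$, append $(z^*-z)/|z^*-z|$.
\end{enumerate}
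The new lists have size at most $K^{O(1)}$.

Fix $\theta$. For each previously matched $x$, fix a matching frame, with span $E_x$, and let $\nu(E)$ count the $x$ with $E_x=E$. Split $\nu$ into $O(1)$ pieces whose supports have diameter less than $1$, and apply Lemma \ref{lem:neighbour} to each. Distinct $E,E^*$ in one piece satisfy $\Pi_{E^*}E=E^*\not\subseteq E$. So rule (1) keeps $x$ matched, unless $x$ is one of $O(ct)$ exceptional points or $E_x$ is one of $O(1)$ exceptional subspaces.

For each exceptional subspace $E$, project the points with $E_x=E$ to $E^\perp$. Apply Lemma \ref{lem:neighbour} to the resulting measure, with $\mu_E$, $\mu_{AE}$ and the isometry $E^\perp\to(AE)^\perp$ induced by $\theta$. Rule (2) keeps these points matched, apart from at most $ct$ of them and those on one translate of $E$. That translate lies in a hyperplane. For small $c$, this completes the induction.

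When $\ell=d$, and $C_0$ is large enough, each isometry in the statement has at least $t/2$ matched points. It is determined by one such point, the image of that point, and the two frames. So there are at most $2n^2K^{O(1)}/t=nK^{O(1)}$ such isometries.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
Let $k>C_0d+C_1$. Let $t(\theta)$ be the least number of points of $P\cap\theta^{-1}P$ outside a union of $C_0$ hyperplanes. A tuple in general position has at most $C_0d$ entries in such a union. Hence $P\cap\theta^{-1}P$ contains $O(n^{C_0d}\,t(\theta)^{k-C_0d})$ general position $k$-tuples. Summing over dyadic ranges of $t(\theta)$ with Lemma \ref{lem:crude}, we find that the number of congruent pairs is
\[
\ll n^{k+1}\sum_{1\leq2^j\leq n}(2^j/n)^{k-C_0d-C_1}\ll n^{k+1}.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:end}

\subsection{The two remaining restrictions}

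We have not removed the $\varepsilon$ for graphs with fewer than $k_0(d)$ vertices, nor the hypothesis on $P$ in Theorem \ref{thm:rigid}. For Euclidean distances we expect that both are unnecessary.

\begin{conjecture}
If $G=(V,E)$ is rigid in $\R^d$ and $|V|\geq d+1$, then $|f_G(P^V)|\gg|P|^{|V|-1}$ for every finite $P\subset\R^d$.
\end{conjecture}

The hypothesis on $P$ enters only when we pass from congruence classes to edge lengths. Removing it leads to a question raised in \cite[Section 6.1]{DFMNPW}: does a rigid graph stay rigid when its vertices are confined to an irreducible variety?

\subsection{Fewer vertices}

The grid has $O(n^{2/d})$ distances, and hence $O(n^{k(k-1)/d})$ congruence classes of $k$-tuples. So Theorem \ref{thm:complete} fails for $2\leq k<d$, and $k=d$ is the only case that our argument leaves undecided. We expect the bound to hold there too. Theorem \ref{thm:rich} has exactly the strength needed for the isometries that it covers, but it says nothing about those whose matched points lie in a hyperplane.

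\end{document}
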